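# A short convergence proof for a sufficiently convexified alternating linearization bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Tang, Lv and Jian for their alternating linearization bundle method. The objective is the sum of a locally Lipschitz function and a closed proper convex function, and has a bounded initial level set. The theorem says that if the convexification parameter stabilizes at or above a convexity threshold, then the stability centers accumulate only at stationary points. The proof rests on one inequality, valid at both null and descent steps, which shows that the optimal values of the second subproblem converge. When unacceptable trial points are discarded, a threshold for the level set suffices. When their cuts are retained, the threshold must cover those points too, and we give an example in which the theorem fails otherwise.

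**Keywords:** Bundle method; Alternating linearization; Convexity threshold; Stationary point

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $h:\mathbb R^n\to(-\infty,\infty]$ is closed, proper and convex. For example, $h$ may be a regularizer or the indicator function of a closed convex set. In the latter case its subgradients need not be bounded.

Kiwiel [2] developed an alternating linearization bundle method for convex $f$. Hare and Sagastizábal [3] treated nonconvex $f$ with $h=0$ by using part of the proximal term to convexify $f$. Tang, Lv and Jian [1] combined the two methods. Their main result [1, Theorem 4] concerns lower-$C^2$ functions $f$ and a bounded level set of $F$. It gives stationarity of the accumulation points when the convexification parameter stabilizes at or above a threshold $\rho^{\rm id}$.

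The proof in [1] is the only one we know. It first bounds the number of increases of the proximal parameter. For a final series of null steps, it bounds the linearizations of $h$, identifies the limit of the trial points with a proximal point of $F$ using results of [4], and computes the limit of the model values. Infinitely many descent steps require a second limiting argument.

We instead follow one number through the whole run: the optimal value $v_\ell$ of the second subproblem. A single inequality shows that $v_\ell$ converges. It follows at once that the trial points are bounded, that the predicted descent tends to zero, and that the proximal parameter stabilizes. One passage to the limit then proves both cases of the theorem. We need no proximal mapping of $F$, no limit of model values and no bound on subgradients of $h$.

The estimates have convex prototypes. The quadratic identity in Lemma 1 and its use at null steps come from [2] and also appear in [1]. Bounds on the change of the optimal value at null and descent steps are given by Ruszczyński [5, Sect. 7.4] and Du and Ruszczyński [6, Lemmas 2 and 3]; see [7] for a multi-block method. Comparing the predicted descent with the gain of an exact proximal step, as we do at the end, is also standard [6, 8]. For weakly convex problems, [9, 10] analyze other bundle methods, which take the convexity modulus as an input. Our contribution is to carry the optimal-value estimate across changes of the convexified function, so that it replaces the separate arguments listed above.

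The safeguard against large increases of $F$ in [1] has two readings, and we treat both. If the offending trial point is discarded, we obtain the theorem as stated there. If its cut is retained, the threshold has to be valid at that point as well. This is taken for granted in [1, Lemma 4(v)], and without it the theorem is false.

Section 2 gives the assumptions, Sect. 3 the method, and Sect. 4 the proof. Section 5 contains the counterexample, on which the proof does not depend. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

## 2 Preliminaries

Let $\partial$ denote the limiting subdifferential. A point $\hat x$ is *stationary* for $F$ if $0\in\partial F(\hat x)$. Besides optimality conditions for convex problems, we use only the following elementary facts; see [11].

- If $F(\hat x)\le F(w)+C\|w-\hat x\|^2$ for some $C$ and all $w$, then $0$ is a regular subgradient of $F$ at $\hat x$, so $\hat x$ is stationary.
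- On a compact set, a locally Lipschitz function is Lipschitz and has bounded subgradients.
- A closed convex function is continuous along every segment in its domain.

**Assumption 1** The function $f$ is locally Lipschitz and, for the starting point $x^0$ and a given $M_0\ge0$, the set
$$\mathcal L_0:=\{x:F(x)\le F(x^0)+M_0\}$$
is bounded.

This holds in the setting of [1], because lower-$C^2$ functions are locally Lipschitz. Since $F$ is lower semicontinuous, $\mathcal L_0$ is compact and $F$ is bounded below.

**Definition 1** A number $\rho\ge0$ is a *convexity threshold* for a set $S$ if

$$f(w)\ge f(y)+\langle g,w-y\rangle-\frac\rho2\|w-y\|^2\quad\text{for all }w\in\mathcal L_0,\ y\in S,\ g\in\partial f(y).\tag{2}$$

In [1], $\rho^{\rm id}$ is a number for which $f+\frac12\rho^{\rm id}\|\cdot\|^2$ is convex on $\mathcal L_0$. As $\mathcal L_0$ need not be a convex set, we take this in the sense in which it is used in [1, (50)]: on $\mathcal L_0$, the function lies above its linearizations. This is exactly (2) with $S=\mathcal L_0$.

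## 3 The alternating linearization bundle method

### 3.1 Framework and bundle terminology

Iteration $\ell$ has a stability center $x=x^{k(\ell)}$, a convexification parameter $\eta_\ell\ge0$ and a proximal parameter $\mu_\ell>0$. Put $R_\ell:=\eta_\ell+\mu_\ell$. A trial point $y^i$ with $g^i\in\partial f(y^i)$ gives the following linearization of $f+\frac12\eta_\ell\|\cdot-x\|^2$ at $y^i$:

$$f(y^i)+\langle g^i,\cdot-y^i\rangle-\frac{\eta_\ell}2\|\cdot-y^i\|^2+\frac{\eta_\ell}2\|\cdot-x\|^2.\tag{3}$$

This function is affine, with gradient $g^i+\eta_\ell(y^i-x)$.

A *cut* is a convex combination of functions (3). The *bundle* $J_\ell$ is a finite set of cuts, and the *model* $\check\varphi_\ell$ is their maximum. When the center or $\eta_\ell$ changes, each cut keeps its weights and is re-evaluated by (3). This is the model of [1, (11), (17), (20)], without its storage format.

Given an affine minorant $\bar h_{\ell-1}$ of $h$, the method solves two subproblems:

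$$z^{\ell+1}:=\arg\min\Big\{\check\varphi_\ell+\bar h_{\ell-1}+\frac{\mu_\ell}2\|\cdot-x\|^2\Big\},\tag{4}$$

$$y^{\ell+1}:=\arg\min\Big\{\bar\varphi_\ell+h+\frac{\mu_\ell}2\|\cdot-x\|^2\Big\}.\tag{5}$$

The linearizations are
$$\bar\varphi_\ell:=\check\varphi_\ell(z^{\ell+1})+\big\langle\mu_\ell(x-z^{\ell+1})-\nabla\bar h_{\ell-1},\ \cdot-z^{\ell+1}\big\rangle,$$
$$\bar h_\ell:=h(y^{\ell+1})+\big\langle\mu_\ell(x-y^{\ell+1})-\nabla\bar\varphi_\ell,\ \cdot-y^{\ell+1}\big\rangle.$$

By the optimality condition of (4), the *aggregate cut* $\bar\varphi_\ell$ is a convex combination of the cuts active at $z^{\ell+1}$. In particular $\bar\varphi_\ell\le\check\varphi_\ell$. The optimality condition of (5) gives $\bar h_\ell\le h$. The *predicted descent* is

$$\delta_\ell:=F(x)+\frac{\eta_\ell}2\|y^{\ell+1}-x\|^2-\bar\varphi_\ell(y^{\ell+1})-h(y^{\ell+1}).\tag{6}$$

### 3.2 The algorithm

**Algorithm 1** ([1], with stopping tolerance zero)

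*Step* 0. Choose $x^0=y^0$, $M>0$, $\mu_0>0$, $\kappa\in(0,1)$ and $\Gamma\ge1$. Set $\ell=k=0$ and $\eta_0=0$. Let $J_0$ consist of the cut at $y^0$, and let $\bar h_{-1}$ be a subgradient linearization of $h$ at $x^0$.

*Step* 1. Solve (4) and form $\bar\varphi_\ell$.

*Step* 2. Solve (5) and form $\bar h_\ell$.

*Step* 3. Stop if $\delta_\ell\le0$. Otherwise choose $J_{\ell+1}$ containing the cuts at $y^{\ell+1}$ and $x^k$, together with either $\bar\varphi_\ell$ or all cuts having positive weight in $\bar\varphi_\ell$.

*Step* 4. If $F(y^{\ell+1})\le F(x^k)-\kappa\delta_\ell$, set $x^{k+1}=y^{\ell+1}$ and increase $k$ (*descent step*). Otherwise keep the center (*null step*).

*Step* 5. Let $\eta^{\min}$ be the least $\eta\ge0$ for which no cut of $J_{\ell+1}$ exceeds $f$ at the current center. Set $\eta_{\ell+1}=\eta_\ell$ if $\eta^{\min}\le\eta_\ell$, and $\eta_{\ell+1}=\Gamma\eta^{\min}$ otherwise.

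*Step* 6. If $F(y^{\ell+1})>F(x^{k(\ell)})+M$, call $y^{\ell+1}$ *unacceptable* and set $\mu_{\ell+1}=\Gamma\mu_\ell$. Otherwise set $\mu_{\ell+1}=\mu_\ell$.

*Step* 7. Increase $\ell$ and return to Step 1.

*Remark* 1 In [1], an unacceptable point sends the method directly from Step 6 to Step 1, which leaves open whether its cut is kept. We call the algorithm above the *retaining version*. In the *discarding version*, the point never enters the bundle, and the iteration is repeated with $\mu$ multiplied by $\Gamma$. For that version we take $\Gamma>1$ and $M\le M_0$, as is implicit in [1, (60) and (66)].

Let $v_\ell$ denote the optimal value of (5).

**Lemma 1** *With $x=x^{k(\ell)}$ and $y=y^{\ell+1}$, we have*

$$v_\ell\ge\check\varphi_\ell(z^{\ell+1})+\bar h_{\ell-1}(z^{\ell+1})+\frac{\mu_\ell}2\|z^{\ell+1}-x\|^2,\tag{7}$$

$$\bar\varphi_\ell+\bar h_\ell+\frac{\mu_\ell}2\|\cdot-x\|^2=v_\ell+\frac{\mu_\ell}2\|\cdot-y\|^2,\tag{8}$$

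$$\frac{\mu_\ell}2\|y-x\|^2\le F(x)-v_\ell=\delta_\ell-\frac{R_\ell}2\|y-x\|^2.\tag{9}$$

*Proof* The quadratic $\bar\varphi_\ell+\bar h_{\ell-1}+\frac12\mu_\ell\|\cdot-x\|^2$ lies below the objective of (5) and has zero gradient at $z^{\ell+1}$. This gives (7). The two sides of (8) are quadratics with the same Hessian, and with the same value and gradient at $y$. Steps 0 and 5 ensure $\bar\varphi_\ell(x)\le f(x)$, so evaluating (8) at $x$ gives the inequality in (9). The equality restates (6). □

In particular $\delta_\ell\ge0$. Hence $F$ does not increase along the centers, and the descent test gives

$$\sum_{\text{descent steps }\ell}\delta_\ell\le\frac{F(x^0)-\inf F}{\kappa}<\infty.\tag{10}$$

## 4 Convergence

In the three lemmas below, Assumption 1 holds, the algorithm does not stop, and the nondecreasing sequence $\{\eta_\ell\}$ is eventually equal to $\bar\eta$. The first lemma serves only to reduce the discarding version to the retaining one.

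**Lemma 2** *The discarding version discards only finitely many points.*

*Proof* All centers and all points entering the bundle lie in $\mathcal L_0$. So one constant $G$ bounds both the gradients of all cuts and the Lipschitz constant of $f$ on $\mathcal L_0$.

Let $y$ be unacceptable for the center $x$ and the parameter $\mu$. Since $F$ is continuous on $[x,y]$, some $u\in[x,y]$ has $F(u)=F(x)+M$, and then $u\in\mathcal L_0$. The objective of (5) is convex and minimal at $y$, so it is no larger at $u$ than at $x$. With $r=\|u-x\|$, this gives $h(u)-h(x)\le Gr-\frac12\mu r^2$. Therefore
$$M=F(u)-F(x)\le2Gr-\frac\mu2r^2\le\frac{2G^2}\mu.$$
Each discarded point multiplies $\mu$ by $\Gamma>1$, so this can happen only finitely often. □

In either version we may now fix $\ell_1$ such that, for $\ell\ge\ell_1$, we have $\eta_\ell=\bar\eta$ and Steps 1–7 are executed as written. For such $\ell$, abbreviate
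$$x=x^{k(\ell)},\quad x^+=x^{k(\ell+1)},\quad y=y^{\ell+1},\quad z=z^{\ell+2},\quad\mu=\mu_\ell,\quad R=R_\ell.$$

**Lemma 3** *The sequence $\{v_\ell\}$ has a finite limit.*

*Proof* By (3), moving the center from $x$ to $x^+$ adds $\frac12\bar\eta(\|\cdot-x^+\|^2-\|\cdot-x\|^2)$ to every cut. By Step 3, $\bar\varphi_\ell$ is a convex combination of cuts in the new bundle. Hence
$$D_\ell:=\check\varphi_{\ell+1}-\bar\varphi_\ell-\frac{\bar\eta}2\big(\|\cdot-x^+\|^2-\|\cdot-x\|^2\big)\ge0.$$
Since $\mu_{\ell+1}\ge\mu$, (7) gives $v_{\ell+1}\ge\check\varphi_{\ell+1}(z)+\bar h_\ell(z)+\frac12\mu\|z-x^+\|^2$. Substituting the definition of $D_\ell$ and (8), we obtain the key inequality

$$v_{\ell+1}-v_\ell\ge D_\ell(z)+\frac\mu2\|z-y\|^2+\frac R2\big(\|z-x^+\|^2-\|z-x\|^2\big).\tag{11}$$

At a null step $x^+=x$, so the right side is nonnegative. At a descent step $x^+=y$, so it is at least
$$\frac\mu2\|z-y\|^2-R\langle z-y,y-x\rangle-\frac R2\|y-x\|^2\ \ge\ -\Big(1+\frac R\mu\Big)\frac R2\|y-x\|^2\ \ge\ -\Big(2+\frac{\bar\eta}{\mu_0}\Big)\delta_\ell,$$
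by completing the square and using (9). Thus the decreases of $v_\ell$ are summable by (10). Also $v_\ell\le F(x^0)$ by (9). A sequence that is bounded above and has summable decreases converges. □

**Lemma 4** *We have $\delta_\ell\to0$, and $\mu_\ell$ is eventually constant.*

*Proof* By (9), $\frac12\mu_0\|y-x\|^2\le F(x^0)-v_\ell$. The trial points are therefore bounded, by Lemma 3, and some $G$ bounds the gradients of all cuts.

Along descent steps, $\delta_\ell\to0$ by (10). At a null step, $D_\ell=\check\varphi_{\ell+1}-\bar\varphi_\ell$ is $2G$-Lipschitz, and the new cut gives $\check\varphi_{\ell+1}(y)\ge f(y)+\frac12\bar\eta\|y-x\|^2$. Put $\theta_\ell:=v_{\ell+1}-v_\ell$. By (6) and (11),
$$F(y)-F(x)+\delta_\ell\ \le\ D_\ell(y)\ \le\ D_\ell(z)+2G\|z-y\|\ \le\ \theta_\ell+2G\sqrt{2\theta_\ell/\mu_0}.$$
The right side tends to zero by Lemma 3. The left side exceeds $(1-\kappa)\delta_\ell$ because the descent test failed, so $\delta_\ell\to0$. An unacceptable point gives a null step at which the left side exceeds $M$, so there are only finitely many such points. □

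The main result follows. Only here is the convexity threshold used.

**Theorem 1** ([1, Theorem 4]) *Let Assumption 1 hold. In the discarding version (with $\Gamma>1$ and $M\le M_0$), let $\rho^{\rm id}$ be a convexity threshold for $\mathcal L_0$. In the retaining version, let it be one for the set of trial points. Suppose that the algorithm does not stop and that $\eta_\ell$ stabilizes at a value $\bar\eta\ge\rho^{\rm id}$. Then $y^{\ell+1}-x^{k(\ell)}\to0$, and exactly one of the following holds.*

(i) *There is a last stability center $\bar x$, followed by infinitely many null steps. Then $y^{\ell+1}\to\bar x$, and $\bar x$ is stationary for $F$.*

(ii) *There are infinitely many descent steps. Then every accumulation point of $\{x^k\}$ is stationary for $F$.*

*Proof* Lemma 4 and (9) give $y^{\ell+1}-x^{k(\ell)}\to0$, and $R_\ell$ equals a constant $\bar R$ for large $\ell$. For such $\ell\ge\ell_1$, (2) and (3) show that every cut, and hence $\bar\varphi_\ell$, is at most $f+\frac12\bar\eta\|\cdot-x^{k(\ell)}\|^2$ on $\mathcal L_0$. By (9) and (5), for $w\in\mathcal L_0$,

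$$F(x^{k(\ell)})-\delta_\ell\le v_\ell\le F(w)+\frac{\bar R}2\|w-x^{k(\ell)}\|^2.\tag{12}$$

This also holds for $w\notin\mathcal L_0$, since then $v_\ell\le F(x^0)<F(w)$.

Let $\hat x$ be an accumulation point of $\{x^{k(\ell)}\}_{\ell\ge0}$; in case (i), $\hat x=\bar x$. Pass to the limit in (12) along a subsequence converging to $\hat x$. Since $\delta_\ell\to0$ and $F$ is lower semicontinuous,
$$F(\hat x)\le F(w)+\frac{\bar R}2\|w-\hat x\|^2\quad\text{for all }w\in\mathbb R^n.$$
Hence $\hat x$ is stationary. □

*Remark* 2 No separate stabilization result is needed. By (2), Step 5 always has $\eta^{\min}\le\rho^{\rm id}$, so $\eta_\ell$ stays constant as soon as $\eta_\ell\ge\rho^{\rm id}$. Finite termination is covered as well. If $\delta_\ell=0$ and $\eta_\ell\ge\rho^{\rm id}$, then (12) holds with $R_\ell$ in place of $\bar R$, and the center is stationary. This is [1, Theorem 3].

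## 5 An example

We show that a threshold for $\mathcal L_0$ alone does not suffice in the retaining version.

Let $n=1$ and $h=0$, so that $y^{\ell+1}=z^{\ell+1}$. Put $f(w)=-w+20\max\{w-1,0\}^3$ for $w\le3/2$. Extend $f$ to a $C^2$ function with $f>1$ on $(3/2,\infty)$, $f(2)=2$ and $f'(2)=0$. Take $x^0=0$, $M=M_0=1$, $\mu_0=\kappa=1/2$ and $\Gamma=2$, and keep the cuts at all trial points. Then $\mathcal L_0=[-1,3/2]$, and $f$ is convex there. So $\rho^{\rm id}=1$ is a threshold for $\mathcal L_0$.

The first trial point is $y^1=2$. It is unacceptable, and Steps 5 and 6 give $\eta_1=2$ and $\mu_1=1$.

Let $p(w)=w^2-5w+2$, with smaller root $w^*=(5-\sqrt{17})/2\in(0,1)$. Suppose inductively that $\eta=2$, $\mu=1$, the center is $x\in[0,w^*)$, and all trial points other than $2$ lie in $[0,x]$. By (3), the cuts at $x$ and at $2$ are
$$-w\qquad\text{and}\qquad-x-p(x)+(4-2x)(w-x).$$
The other cuts are at most $-w$ for $w\ge x$. The two displayed cuts meet at $x+t$, where $t=-p(x)/p'(x)$. This is a Newton step for $p$, so $x<x+t<w^*$ and $0<t<1$.

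Since $0\in[-1,4-2x]+t$, the point $x+t$ solves (4). The predicted descent is $t+t^2$ and the actual descent is $t$, so a descent step is taken and $\mu$ is unchanged. As $p(x+t)>0$, no cut exceeds $f$ at the new center, so $\eta$ is unchanged too. This completes the induction.

The centers are thus the Newton iterates for $p$ starting at $0$, and they converge to $w^*$. Although $\bar\eta=2\ge\rho^{\rm id}$, the limit is not stationary, because $F'(w^*)=-1$.
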